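# An Invariant-Point Theorem for Unbounded Dynamics in Banach Space with Applications to Variational Principles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long's invariant-point theorem for the minimal time function of a bounded closed convex set $F$ is extended to a class of unbounded sets $F$, for maps with bounded orbits. Among closed convex sets containing the origin, we determine exactly those for which the theorem holds on all bounded closed domains. In a Banach space without a copy of $c_0$, they are the sets whose barrier cone spans the dual. Exact criteria are also given for bounded convex data, weakly compact data and unrestricted data. For a bounded set $F$, not necessarily closed or convex, the theorem holds precisely when the closed conical hull of $F$ is convex. There are two applications. The first characterizes the closed convex dynamics containing the origin that can be used in Ekeland's principle for functions with bounded sublevel sets. The second is a Bishop–Phelps theorem with prescribed perturbations. It shows that small positive perturbations suffice in a Banach lattice if and only if the lattice contains no copy of $c_0$.

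## 1 Introduction

Many existence results that avoid compactness descend from the ordering argument of Bishop and Phelps [5]. Two of them are Ekeland's variational principle [13] and the theorem of Dancs, Hegedüs and Medvegyev [8]. The latter concerns a reflexive, transitive, closed-valued map $G$ on a complete metric space. It yields a point with $G(\bar x)=\{\bar x\}$ whenever the steps of every orbit tend to zero. Jachymski [16] needs only values of arbitrarily small diameter. Khanh and Quy [19], Qiu [25] and Bao and Théra [3] treat generalized distances, preorders and quasi-metrics. More recent principles [15, 18] cover premetric and Hausdorff spaces. We refer to [7] for a survey.

Another line of research replaces the distance by the minimal time function $T_F$ of a set $F$ of velocities, called the dynamics. Nam and Zălinescu [24] studied a single direction. Durea et al. [11] proved a directional Ekeland principle, and fixed-point results for subsets of the unit sphere appear in [12]. Long [21, Theorem 3.1] proved a directional form of the theorem of [8] for every nonempty, bounded, closed and convex $F$. Boundedness enters through the inequality $\|y-x\|\le\|F\|\,T_F(x,y)$.

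Unbounded dynamics also occur in optimization [23]. For them no such inequality holds, and $T_F$ may vanish between distinct points. The abstract principles above do not say which sets $F$ can then be used. For instance, the quasi-metric theorem of [3] assumes that certain intersections along orbits are nonempty and that forward limits are unique. The second assumption can fail already for $T_F(x,y)=\|(y-x)^+\|$ in $L^1$.

In this paper we answer this question for closed convex sets containing the origin. Let $D_F$ be the linear span of the continuous functionals that are bounded above on $F$. On bounded domains, Long's theorem holds exactly when $D_F=X^*$ and no sequence equivalent to the basis of $c_0$ can be traversed in finite total time. If the domain and the values are also convex, the criterion becomes norm density of $D_F$, together with a similar condition on shrinking basic sequences. For weakly compact data it is weak* density. With no restriction on the domain or the orbits, $F$ must be bounded. The sufficiency theorem contains Long's theorem. It allows nonconvex and nonclosed sets $F$ whose closed conical hull is convex, and it replaces the condition on the steps by a necessary and sufficient one.

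Two special cases of our geometric lemmas are classical and guided the proofs. For a convex cone $F$, the equality $D_F=X^*$ means normality, and the norm-topology lemmas reduce to the theory of fully regular cones [20, 22]; see [6] for the related maximal points. For the preimage of a ball under an injective operator, the weak-topology lemmas belong to the theory of tauberian operators [14, 17]. We claim no novelty for these cases of the lemmas.

Section 2 introduces the admissible dynamics and proves the lemmas. Section 3 contains the invariant-point theorem and its converses. Section 4 gives the applications, and Sect. 5 concludes.

## 2 Notations and Preliminaries

Throughout, $X$ is a real Banach space, and $B$, $B^*$ are the closed unit balls of $X$, $X^*$. We put $\inf\emptyset=+\infty$ and $[t]_+=\max\{t,0\}$. For a nonempty $F\subset X$, let
$$\|F\|=\sup_{u\in F}\|u\|,\qquad \sigma_F(x^*)=\sup_{u\in F}\langle x^*,u\rangle,\qquad F^\circ=\{x^*\mid\sigma_F(x^*)\le1\}.$$
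The gauge and the minimal time function are
$$\rho_F(u)=\inf\{t\ge0\mid u\in tF\},\qquad T_F(x,y)=\rho_F(y-x).$$
Let $K_F$ be the closure of $\operatorname{cone}F=\bigcup_{t\ge0}tF$, so that $\overline{\operatorname{dom}T_F(x,\cdot)}=x+K_F$. The barrier cone of $F$ and its linear span are
$$b(F)=\{x^*\mid\sigma_F(x^*)<+\infty\},\qquad D_F=b(F)-b(F).$$
The definitions give
$$\langle x^*,u\rangle\le[\sigma_F(x^*)]_+\,\rho_F(u)\quad\text{if }x^*\in b(F)\text{ and }\rho_F(u)<+\infty.\tag{1}$$

Suppose that $F$ is closed and convex and $0\in F$. By the bipolar theorem, $\rho_F(u)=\sup_{x^*\in F^\circ}\langle x^*,u\rangle$. Hence $\rho_F$ is sublinear and weakly lower semicontinuous, and $T_F$ satisfies the triangle inequality. Also, $D_F$ annihilates a vector $v$ if and only if $\mathbb Rv\subset F$. For a bounded closed convex set, the requirement $0\in F$ is no restriction, since $[0,1]F$ is closed and convex and has the same gauge.

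A basic sequence is *shrinking* if its coefficient functionals span a dense subspace of the dual of its closed linear span.

**Definition 2.1** Let $F\subset X$ be nonempty. An *$F$-obstruction* is a basic sequence $(v_n)$ such that
$$\inf_n\|v_n\|>0,\qquad\sup_n\|v_1+\dots+v_n\|<+\infty,\qquad\sum_n\rho_F(v_n)<+\infty.$$
The set $F$ is called

(i) *strongly admissible* if $D_F=X^*$ and no $F$-obstruction is equivalent to the unit vector basis of $c_0$;

(ii) *weakly admissible* if $D_F$ is norm dense in $X^*$ and no $F$-obstruction is shrinking.

**Remark 2.1** (i) A bounded set is admissible in both senses. Indeed, $b(F)=X^*$, and $\|v\|\le\|F\|\rho_F(v)$ on $\operatorname{cone}F$ excludes all obstructions.

(ii) The partial sums of an obstruction have no weakly convergent subsequence. A weak limit would lie in the closed span of $(v_n)$ and have all coordinates equal to $1$. Then $\sum v_n$ would converge, although $\inf\|v_n\|>0$.

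(iii) If $X$ contains no isomorphic copy of $c_0$, strong admissibility just means $D_F=X^*$. By (ii), a shrinking obstruction spans a nonreflexive subspace with separable dual. If $X$ has no such subspace, for example if $X$ is weakly sequentially complete, weak admissibility just means $\overline{D_F}=X^*$.

**Definition 2.2** A sequence $(x_n)$ is *$F$-rapid* if $T_F(x_n,x_m)\le2^{-n}$ whenever $n<m$.

Subsequences of $F$-rapid sequences are $F$-rapid. When $T_F$ satisfies the triangle inequality, it suffices that $T_F(x_n,x_{n+1})\le2^{-n-1}$ for all $n$.

We use three classical facts.

- **(F1)** (Eberlein–Šmulian; [9, Chap. III]) A set $C\subset X$ is relatively weakly compact if and only if every sequence in $C$ has a weakly convergent subsequence. In that case each point of the weak closure of $C$ is the weak limit of a sequence in $C$.
- **(F2)** (Kadec–Pełczyński; [1, Theorem 1.5.6]) A bounded set that is not relatively weakly compact, and whose norm closure omits $0$, contains a basic sequence.
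- **(F3)** (Bessaga–Pełczyński [4]; [9, Chap. V]) If $\inf\|v_n\|>0$ and $\sum|\langle x^*,v_n\rangle|<+\infty$ for all $x^*\in X^*$, then a subsequence of $(v_n)$ is equivalent to the unit vector basis of $c_0$.

The first lemma is a standard construction in the theory of bases.

**Lemma 2.1** *A bounded sequence with no weakly convergent subsequence has a basic subsequence $(y_n)$, with closed span $Y$, for which the following hold.*

(i) *There is a bounded sequence $(s_k)_{k\ge0}$ in $Y^*$ with $s_k(y_n)=1$ for $n>k$ and $s_k(y_n)=0$ for $n\le k$.*

(ii) *The vectors $v_n=y_{n+1}-y_n$ form a basis of $V=\ker s_0$ with coefficient functionals $s_n|_V$, $n\ge1$, and $\inf\|v_n\|>0$.*

*Proof* The given sequence $(x_n)$ is not weakly null. After passing to a subsequence, there is $f\in X^*$ with $|f(x_n)-1|\le2^{-n}$. By (F1) and (F2), it has a basic subsequence $(y_n)$. The basis projections $P_n$ are uniformly bounded. So are the coefficient functionals $y_n^*$, because $\inf\|y_n\|>0$. Then
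$$s_0=f|_Y+\sum_n(1-f(y_n))y_n^*,\qquad s_k=s_0\circ(I-P_k)$$
satisfy (i). Since $y_k^*=s_{k-1}-s_k$, summation by parts gives
$$\sum_{k=1}^ns_k(z)v_k=P_nz+s_n(z)y_{n+1}-s_0(z)y_1\qquad(z\in Y).$$
As $s_n(z)\to0$, every $z\in V$ equals $\sum_k s_k(z)v_k$. Finally, $v_n\in V$ and $s_k(v_n)=\delta_{kn}$. This gives uniqueness of the expansion and $\|v_n\|\ge1/\sup_k\|s_k\|$. □

The next lemma replaces the inequality between the norm and $T_F$.

**Lemma 2.2** *Let $F\subset X$ be nonempty, and let $(x_n)$ be bounded and $F$-rapid.*

(i) *If $F$ is strongly admissible, then $(x_n)$ converges in norm.*

(ii) *If $F$ is weakly admissible, then $(x_n)$ has a weakly convergent subsequence.*

*Proof* Let $(y_n)$ be any subsequence and put $v_n=y_{n+1}-y_n$. Then $\rho_F(v_n)\le2^{-n}$, and $\sum v_n$ has bounded partial sums. For $x^*\in b(F)$, the positive parts of $\langle x^*,v_n\rangle$ are summable by (1). The partial sums are bounded, so the negative parts are summable too. Hence
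$$\sum_n|\langle x^*,v_n\rangle|<+\infty\quad\text{for all }x^*\in D_F.\tag{2}$$

(i) Suppose that $(x_n)$ is not Cauchy. Then there is $\delta>0$ such that for every $n$ some $m>n$ satisfies $\|x_m-x_n\|\ge\delta$. We can thus choose $(y_n)$ with $\|v_n\|\ge\delta$ for all $n$. By (2) and (F3), a subsequence of $(v_n)$ is equivalent to the unit vector basis of $c_0$. It is an $F$-obstruction, a contradiction.

(ii) Suppose the contrary and choose $(y_n)$ by Lemma 2.1. Then $(v_n)$ is an $F$-obstruction. For $x^*\in D_F$, the series $\sum_n\langle x^*,v_n\rangle s_n|_V$ converges absolutely in $V^*$ by (2), and its sum is $x^*|_V$. These restrictions are dense in $V^*$, because $D_F$ is dense in $X^*$. Thus $(v_n)$ is shrinking, a contradiction. □

**Lemma 2.3** *Let $F$ be closed and convex, with $0\in F$ and $D_F$ weak\* dense. If $F$ is not strongly (respectively, weakly) admissible, then some bounded $F$-rapid sequence has no norm (respectively, weakly) convergent subsequence.*

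*Proof* If an $F$-obstruction exists, its partial sums $x_n$ satisfy $T_F(x_n,x_m)\le\sum_{k>n}\rho_F(v_k)$ for $m>n$. They have an $F$-rapid subsequence, and Remark 2.1 (ii) applies. We may therefore assume that $D_F\ne X^*$ in the first case and $\overline{D_F}\ne X^*$ in the second.

Put
$$W=(F+B)^\circ=\{x^*\mid\sigma_F(x^*)+\|x^*\|\le1\},\qquad Q=\operatorname{co}(W\cup-W).$$
Both sets are convex and weak* compact. Moreover, $b(F)=\bigcup_nnW$ and $D_F=\bigcup_nnQ$. Consider the seminorm $q(u)=\sup_{x^*\in Q}\langle x^*,u\rangle$.

In the first case there are unit vectors $u_n$ with $q(u_n)\to0$. Otherwise $q\ge c\|\cdot\|$ for some $c>0$. Separation would then give $cB^*\subset Q$, and so $D_F=X^*$.

In the second case choose $z^*$ with $\operatorname{dist}(z^*,D_F)>1$. Separating $z^*$ from the weak* compact convex set $nQ+B^*$, we get a unit vector $u_n$ with
$$\langle z^*,u_n\rangle>nq(u_n)+1.\tag{3}$$
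Again $q(u_n)\to0$.

In both cases, pass to a subsequence with $q(u_n)\le2^{-n-2}$. By the bipolar theorem,
$$2^{n+1}(u_{n+1}-u_n)\in\overline{F+B}\subset F+2B.$$
Thus $u_{n+1}-u_n=w_n+e_n$, where $\rho_F(w_n)\le2^{-n-1}$ and $\|e_n\|\le2^{-n}$. Define
$$x_n=u_n+\sum_{k\ge n}e_k.$$
Then $x_{n+1}-x_n=w_n$ and $\|x_n-u_n\|\to0$. So $(x_n)$ is bounded and $F$-rapid.

Since $\langle x^*,x_n\rangle\to0$ for all $x^*\in D_F$, the only possible weak limit of a subsequence is $0$. Norm convergence to $0$ is excluded by $\|u_n\|=1$. In the second case, weak convergence to $0$ is excluded because $\langle z^*,u_n\rangle>1$ by (3). □

## 3 Necessary and Sufficient Conditions for Invariant Points

Let $A,F\subset X$ be nonempty and let $G:A\rightrightarrows A$. Put
$$G_F(x)=G(x)\cap(x+K_F)=G(x)\cap\overline{\operatorname{dom}T_F(x,\cdot)}.$$
An *orbit* is a sequence $(x_n)_{n\ge1}$ in $A$ with $x_{n+1}\in G_F(x_n)$ for all $n$. A point $\bar x$ is *$F$-invariant* if $G_F(\bar x)=\{\bar x\}$. If also $G(\bar x)\subset\bar x+K_F$, it is an invariant point of $G$. For $\varepsilon>0$, a point is *$\varepsilon$-invariant* if every orbit starting at it is bounded and satisfies $T_F(x_n,x_{n+1})\le\varepsilon$ for all $n$.

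**Theorem 3.1** *Suppose that $K_F$ is convex and that one of the following holds:*

(a) *$F$ is strongly admissible and $\tau$ is the norm topology;*

(b) *$F$ is weakly admissible and $\tau$ is the weak topology;*

(c) *$D_F$ is weak\* dense, $A$ is relatively weakly compact and $\tau$ is the weak topology.*

*Assume that*

(i) *$x\in G(x)$ for all $x\in A$, and the limit of every orbit $(x_n)$ that $\tau$-converges in $X$ belongs to $G(x_1)$;*

(ii) *$G(y)\subset G(x)$ whenever $y\in G(x)$.*

*Then the following statements are equivalent:*

($\alpha$) *for every $x_0\in A$, the set $G_F(x_0)$ contains an $F$-invariant point;*

($\beta$) *for every $x_0\in A$ and $\varepsilon>0$, the set $G_F(x_0)$ contains an $\varepsilon$-invariant point.*

*Both statements are true if*

(iii) *every orbit is bounded and satisfies $T_F(x_n,x_{n+1})\to0$.*

Under (ii), the second part of (i) holds whenever the values of $G$ are $\tau$-closed. It is a form of the dynamical closedness used in [25]. For $F=B$ and closed values, the equivalence is essentially Jachymski's theorem [16].

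*Proof* Write $x\sqsubseteq y$ if $y\in G_F(x)$. Since $K_F$ is a convex cone, $\sqsubseteq$ is a preorder, and the orbits are its nondecreasing sequences. In particular, subsequences of orbits are orbits. As $K_F$ is $\tau$-closed, (i) shows that the limit of a $\tau$-convergent orbit is an upper bound of that orbit. By Lemma 2.2 in cases (a) and (b), and by (F1) in case (c),
$$\text{every bounded $F$-rapid sequence in $A$ has a $\tau$-convergent subsequence.}\tag{4}$$

[($\alpha$) $\Rightarrow$ ($\beta$)] The only orbit starting at an $F$-invariant point is constant.

[(iii) $\Rightarrow$ ($\beta$)] Suppose that $G_F(x_0)$ contains no $\varepsilon$-invariant point. All orbits are bounded, so from each point of $G_F(x_0)$ there is a finite piece of an orbit whose last step takes time greater than $\varepsilon$. Joining such pieces gives an orbit that violates (iii).

[($\beta$) $\Rightarrow$ ($\alpha$)] Fix $x_0\in A$. For $n\ge1$, choose a $2^{-n}$-invariant point $x_n\in G_F(x_{n-1})$. The orbit $(x_n)_{n\ge1}$ is bounded because it starts at $x_1$. It is $F$-rapid because $(x_n,x_m,x_m,\dots)$ is an orbit for $m>n$. By (4), a subsequence $\tau$-converges to some $z$, and $x_n\sqsubseteq z$ for all $n$.

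Put $E=G_F(z)\subset G_F(x_0)$. Any orbit in $E$ remains an orbit when $x_n$ is placed in front of it, for any $n$. Hence all orbits in $E$ are bounded, and
$$T_F(x,y)=0\quad\text{whenever }x,y\in E\text{ and }x\sqsubseteq y.\tag{5}$$
If $x\sqsubseteq y\sqsubseteq x$ in $E$, then (1) and (5) show that $D_F$ annihilates $y-x$. In all three cases $D_F$ is weak* dense, so $x=y$. Thus $\sqsubseteq$ is a partial order on $E$.

We show that every nonempty chain $C\subset E$ has an upper bound in $E$. After passing to a cofinal subset, we may assume that $C$ is well ordered. Every sequence in $C$ then has a nondecreasing subsequence. This subsequence is an orbit in $E$, so it is bounded and, by (5), $F$-rapid. By (4), and (F1) when $\tau$ is the weak topology, $C$ is relatively $\tau$-compact.

The sets $C_c=\{y\in C\mid c\sqsubseteq y\}$, $c\in C$, are nonempty and nested. Their $\tau$-closures therefore have a common point $w$. Fix $c\in C$. Some sequence in $C_c$ $\tau$-converges to $w$, again by (F1) in the weak case. A nondecreasing subsequence of it, preceded by $c$, is an orbit converging to $w$. Hence $w\in G_F(c)\subset E$, and $w$ is an upper bound of $C$.

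By Zorn's lemma, $E$ has a maximal element $\bar x$. Since $G_F(\bar x)\subset E$, we obtain $G_F(\bar x)=\{\bar x\}$. □

We now name the assumptions that [21, Theorem 3.1] places on $A$ and $G$.

**Definition 3.1** The pair $(A,G)$ is an *$F$-system* if $A$ is nonempty and closed, each $G(x)$ is closed and contains $x$, condition (ii) holds, and $T_F(x_n,x_{n+1})\to0$ along every orbit.

**Corollary 3.1** *Let $K_F$ be convex, let $(A,G)$ be an $F$-system and let $x_0\in A$. If $F$ is strongly admissible and all orbits starting at $x_0$ are bounded, then $G_F(x_0)$ contains an $F$-invariant point. Both assumptions hold automatically when $F$ is bounded.*

*Proof* Apply Theorem 3.1 (a) to the map $G_F$ on the set $G_F(x_0)$.

A bounded $F$ is strongly admissible by Remark 2.1. An unbounded orbit would have a subsequence, itself an orbit, whose steps all have norm at least $1$. This contradicts $\|x_{n+1}-x_n\|\le\|F\|T_F(x_n,x_{n+1})\to0$. □

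For bounded closed convex $F$, this gives Long's theorem. The next result shows that the conditions on $F$ in (a), (b) and (c) cannot be weakened within the class of closed convex sets containing the origin.

**Theorem 3.2** *Let $F\subset X$ be closed and convex, with $0\in F$.*

(i) *Every $F$-system has an $F$-invariant point if and only if $F$ is bounded.*

(ii) *Every $F$-system with $A$ bounded has an $F$-invariant point if and only if $F$ is strongly admissible.*

(iii) *Every $F$-system with $A$ bounded, and with $A$ and all $G(x)$ convex, has an $F$-invariant point if and only if $F$ is weakly admissible.*

(iv) *Every $F$-system with $A$ and all $G(x)$ weakly compact has an $F$-invariant point if and only if $D_F$ is weak\* dense.*

*Proof* Sufficiency follows from Corollary 3.1 and Theorem 3.1, since closed convex sets are weakly closed.

For necessity, we construct a closed set $A$ and a reflexive, transitive, closed-valued map $G$ with $G(x)\ne\{x\}$ for all $x$. We also construct a bounded continuous $\varphi:A\to\mathbb R$ with
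$$T_F(x,y)\le\varphi(x)-\varphi(y)\quad\text{for all }x\in A,\ y\in G(x).\tag{6}$$
Inequality (6) gives $G_F=G$ and $\sum_nT_F(x_n,x_{n+1})<+\infty$ along orbits. So $(A,G)$ will be an $F$-system without $F$-invariant points.

*Construction 1.* Suppose that $D_F$ is not weak* dense. Then $\mathbb Rv\subset F$ for some $v\ne0$. Take $A=[0,1]v$, $G\equiv A$ and $\varphi=0$. These data are compact and convex. This proves (iv), and it allows us to assume in (ii) and (iii) that $D_F$ is weak* dense.

*Construction 2.* Let $(x_n)$ be $F$-rapid with no norm convergent subsequence. We may assume that its terms are distinct. Take
$$A=\{x_n\mid n\ge1\},\qquad G(x_n)=\{x_m\mid m\ge n\},\qquad\varphi(x_n)=2^{1-n}.$$
All subsets of $A$ are closed, and (6) holds. With Lemma 2.3, this proves (ii).

If $F$ is unbounded, put $x_1=0$ and choose $x_{n+1}\in x_n+2^{-n-1}F$ with $\|x_{n+1}\|\ge n$. The same construction then proves (i).

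*Construction 3.* Suppose that $D_F$ is weak* dense but $F$ is not weakly admissible. Lemmas 2.3 and 2.1 give a bounded $F$-rapid basic sequence $(y_n)$, with associated $Y$, $s_k$ and $v_k$. Put
$$A=\{y\in Y\mid1=s_0(y)\ge s_1(y)\ge s_2(y)\ge\cdots\},$$
$$G(x)=\{y\in A\mid s_k(y)\ge s_k(x)\text{ for all }k\ge1\},\qquad\varphi=-\sum_{k\ge1}2^{-k}s_k.$$
The set $A$ consists of the sums $\sum a_ny_n$ with $a_n\ge0$ and $\sum a_n=1$. (Such simplices are a familiar tool in fixed-point theory; see [10].) Thus $A$ and the values of $G$ are bounded, closed and convex. The map $G$ is reflexive and transitive.

For $y\in G(x)$, Lemma 2.1 gives $y-x=\sum_ks_k(y-x)v_k$, with nonnegative coefficients. Since $\rho_F$ is sublinear and lower semicontinuous,
$$T_F(x,y)\le\sum_k2^{-k}s_k(y-x)=\varphi(x)-\varphi(y).$$
Finally, let $x=\sum a_ny_n\in A$ and choose $n$ with $a_n>0$. Then
$$x+a_nv_n\in G(x)\quad\text{and}\quad\varphi(x+a_nv_n)<\varphi(x).\tag{7}$$
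This proves (iii). □

We can also identify the spaces in which the conditions on $D_F$ alone decide the matter.

**Corollary 3.2** *Let $F$ range over the closed convex subsets of $X$ containing $0$.*

(i) *The equality $D_F=X^*$ always implies strong admissibility if and only if $X$ contains no isomorphic copy of $c_0$.*

(ii) *Norm density of $D_F$ always implies weak admissibility if and only if every closed subspace of $X$ with separable dual is reflexive.*

*Proof* The "if" parts are Remark 2.1 (iii).

(i) Let $(e_n)$ be equivalent to the unit vector basis of $c_0$, and let $F$ be the closed convex cone it generates. Then $\rho_F(e_n)=0$, so $(e_n)$ is an $F$-obstruction. Given $x^*\in X^*$, the sequence $(\langle x^*,e_n\rangle)$ lies in $\ell^1$. By the Hahn–Banach theorem, some $y^*\in X^*$ satisfies $\langle y^*,e_n\rangle=-|\langle x^*,e_n\rangle|$ for all $n$. Both $y^*$ and $x^*+y^*$ are nonpositive on $F$. Hence $D_F=X^*$.

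(ii) Let $Y$ be a nonreflexive closed subspace with separable dual, and let $(f_k)$ be dense in the unit ball of $Y^*$. Put
$$F=\{y\in Y\mid|f_k(y)|\le k\text{ for all }k\}.$$
The space $D_F$ contains every extension of a linear combination of the $f_k$. It is therefore dense, by the Hahn–Banach theorem.

Take a bounded sequence $(y_n)$ in $Y$ with no weakly convergent subsequence. By a diagonal argument, we may assume that $(f_k(y_n))_n$ converges for each $k$. On $Y$ we have $\rho_F(y)=\sup_k|f_k(y)|/k$, so $\rho_F(y_m-y_n)\to0$ as $m,n\to\infty$. Thus a subsequence is $F$-rapid. By Lemma 2.2, $F$ is not weakly admissible. □

**Example 3.1** Let $X\neq\{0\}$ be a Banach lattice and $F=\{u\mid\|u^+\|\le1\}$. Then $F$ is unbounded, $K_F=X$ and
$$T_F(x,y)=\|(y-x)^+\|.$$
Every positive functional belongs to $b(F)$, so $D_F=X^*$.

Suppose that $X$ contains no copy of $c_0$, as is the case for $L^p$ with $1\le p<\infty$. On bounded closed domains, the hypothesis $\|x_{n+1}-x_n\|\to0$ of [8] can then be replaced by
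$$\|(x_{n+1}-x_n)^+\|\to0,$$
and the conclusion is still $G(\bar x)=\{\bar x\}$. Long's theorem does not cover this $F$. Moreover, a constant orbit at $x$ has every $y\le x$ as a forward limit, since $T_F(x,y)=0$. So the uniqueness hypothesis in the all-orbits theorem of [3] fails for $T_F$ as soon as $A$ contains two distinct comparable points.

If $X$ contains $c_0$, then it contains a lattice copy of $c_0$ [2, Theorem 4.60], with positive basis $(e_n)$. The sequence $(-e_n)$ is a shrinking $F$-obstruction equivalent to the basis of $c_0$. In this case $F$ is admissible in neither sense.

**Example 3.2** Let $X=\ell^p$ with $p\in\{1,2\}$, and let $F=\{u\in X\mid|u_k|\le k\text{ for all }k\}$. Then
$$D_F=\Big\{a\ \Big|\ \sum_kk|a_k|<+\infty\Big\}.$$
For $p=2$, this is a proper dense subspace of $X^*$, so $F$ is weakly but not strongly admissible. For $p=1$, it is weak* dense but not norm dense. Together with Example 3.1, this shows that the four conditions of Theorem 3.2 are pairwise different.

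The last result of this section concerns the convexity of $K_F$.

**Theorem 3.3** *Let $F\subset X$ be nonempty and bounded. Every $F$-system has an $F$-invariant point if and only if $K_F$ is convex.*

*Proof* Sufficiency is contained in Corollary 3.1. Suppose that $K_F$ is not convex. Since it is closed, there are distinct $a,b\in K_F$ such that the open segment between them misses $K_F$. By compactness, for $u,v\in\operatorname{cone}F$ close enough to $a,b$, the set
$$\Sigma=\{\lambda u+(1-\lambda)v\mid1/4\le\lambda\le3/4\}$$
misses $K_F$. In particular, $u,v\ne0$ and $\operatorname{dist}(0,\Sigma)>0$.

Put $x_1=0$. Let $x_{n+1}=x_n+u/n$ for odd $n$, and $x_{n+1}=x_n+v/n$ for even $n$. For $m\ge n+2$ we have $x_m-x_n=ru+sv$, where
$$|r-s|\le\frac1n,\qquad\min\{r,s\}\ge\frac1{n+1}.$$
Hence $\max\{r,s\}\le3\min\{r,s\}$. It follows that $x_m-x_n\in(r+s)\Sigma$, so $x_m-x_n\notin K_F$. The points $x_n$ are therefore distinct. Since $r+s=\sum_{k=n}^{m-1}1/k$, we also have $\|x_m\|\to\infty$.

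Take $A=\{x_n\mid n\ge1\}$ and $G(x_n)=\{x_m\mid m\ge n\}$. These sets are closed, and $G_F(x_n)=\{x_n,x_{n+1}\}$. Moreover,
$$T_F(x_n,x_{n+1})\le\frac{\max\{\rho_F(u),\rho_F(v)\}}n.$$
Along any orbit, the indices are eventually constant or tend to infinity. Thus $(A,G)$ is an $F$-system, and it has no $F$-invariant point. □

## 4 Applications

In this section, $F$ is closed and convex and contains the origin.

### 4.1 Equilibrium Problems and Ekeland's Principle

**Theorem 4.1** *Let $F$ and $\tau$ satisfy* (a) *or* (b) *of Theorem 3.1. Let $A\subset X$ be $\tau$-closed, $g:A\times A\to\mathbb R\cup\{+\infty\}$, $x_0\in A$ and $\varepsilon>0$. Assume that*

(i) *$g(x,x)=0$ and $g(x,\cdot)$ is $\tau$-lower semicontinuous for all $x\in A$;*

(ii) *$g(x,z)\le g(x,y)+g(y,z)$ for all $x,y,z\in A$;*

(iii) *the set $S=\{y\in A\mid g(x_0,y)+\varepsilon T_F(x_0,y)\le0\}$ is bounded, and $g(x_0,\cdot)$ is bounded below on $S$.*

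*Then there is $\bar x\in S$ such that $g(\bar x,y)+\varepsilon T_F(\bar x,y)>0$ for all $y\in A\setminus\{\bar x\}$.*

*Proof* Put $G(x)=\{y\in A\mid g(x,y)+\varepsilon T_F(x,y)\le0\}$. This map is reflexive and transitive, has $\tau$-closed values, and equals $G_F$. It maps $S=G(x_0)$ into itself. Every orbit $(x_n)_{n\ge1}$ in $S$ is bounded, and
$$\varepsilon\sum_{k=0}^{n-1}T_F(x_k,x_{k+1})\le-\sum_{k=0}^{n-1}g(x_k,x_{k+1})\le-g(x_0,x_n)\le-\inf_Sg(x_0,\cdot).$$
Hence $T_F(x_n,x_{n+1})\to0$. Theorem 3.1, applied on $S$, gives $\bar x\in S$ with $G(\bar x)=\{\bar x\}$. □

For bounded $F$, the lower bound in (iii) forces $S$ to be bounded. So Theorem 4.1 contains [21, Theorem 4.1].

**Corollary 4.1** *The set $F$ is strongly admissible if and only if the following principle holds. For every proper, lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ that is bounded below and has bounded sublevel sets, every $x_0\in\operatorname{dom}f$ and every $\varepsilon>0$, there is $\bar x$ with*
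$$f(\bar x)+\varepsilon T_F(x_0,\bar x)\le f(x_0),\qquad f(\bar x)<f(y)+\varepsilon T_F(\bar x,y)\quad\text{for all }y\ne\bar x.\tag{8}$$
*The set $F$ is weakly admissible if and only if this principle holds for all such $f$ that are convex.*

*Proof* For sufficiency, apply Theorem 4.1 with $A=\{f\le f(x_0)\}$ and $g(x,y)=f(y)-f(x)$. A lower semicontinuous convex function is weakly lower semicontinuous. For $y\notin A$, the strict inequality follows from $f(y)>f(x_0)\ge f(\bar x)$.

For necessity, take the bounded set $A$ and the function $\varphi$ from the proof of Theorem 3.2. Use Construction 1 or 2 in the strong case, and Construction 1 or 3 in the weak case. Let $f=\varphi$ on $A$ and $f=+\infty$ elsewhere. This function satisfies the hypotheses, and it is convex in the weak case. By (6), no point satisfies (8) with $\varepsilon=1$. □

### 4.2 Support Functionals with Prescribed Perturbations

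The Bishop–Phelps theorem [5] makes a functional attain its infimum on a bounded closed convex set by a perturbation from $\varepsilon B^*$. We now replace $B^*$ by a set that may have empty interior.

**Theorem 4.2** *Let $W\subset X^*$ be a weak\* compact convex set that contains $0$ and separates the points of $X$. Put $F=\{u\mid\langle w^*,u\rangle\le1\text{ for all }w^*\in W\}$. The following statements are equivalent:*

(i) *$F$ is weakly admissible;*

(ii) *for every nonempty bounded closed convex $C\subset X$, every $x^*\in X^*$ and every $\varepsilon>0$, some functional in $x^*+\varepsilon W$ attains its infimum on $C$.*

*If $X$ is weakly sequentially complete, they hold exactly when $\operatorname{span}W$ is norm dense in $X^*$.*

*Proof* We have $F^\circ=W$ and $D_F=\operatorname{span}W$, and this subspace is weak* dense. The gauge $\rho_F$ is continuous, and $\partial\rho_F(0)=W$.

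Assume (i). Apply Corollary 4.1 to the function equal to $x^*$ on $C$ and to $+\infty$ elsewhere. We obtain $\bar x\in C$ that minimizes $\langle x^*,\cdot\rangle+\varepsilon\rho_F(\cdot-\bar x)$ over $C$. By the convex subdifferential sum rule, some $w^*\in W$ satisfies
$$\langle x^*+\varepsilon w^*,y-\bar x\rangle\ge0\quad\text{for all }y\in C.$$

If (i) fails, take $A$, $G$ and $\varphi$ from Construction 3, and let $x^*\in X^*$ extend $2\varphi$. Given $x\in A$, use (7) to choose $y\in G(x)$ with $\varphi(y)<\varphi(x)$. By (6), every $w^*\in W$ satisfies
$$\langle x^*+w^*,y-x\rangle\le2(\varphi(y)-\varphi(x))+T_F(x,y)\le\varphi(y)-\varphi(x)<0.$$
So (ii) fails for $C=A$ and $\varepsilon=1$. The last assertion follows from Remark 2.1 (iii). □

**Corollary 4.2** *For a Banach lattice $X$, the following statements are equivalent:*

(i) *$X$ contains no isomorphic copy of $c_0$;*

(ii) *the principle of Corollary 4.1 holds with $T_F(x,y)=\|(y-x)^+\|$;*

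(iii) *for every nonempty bounded closed convex $C\subset X$, every $x^*\in X^*$ and every $\varepsilon>0$, there is $p^*\ge0$ with $\|p^*\|\le\varepsilon$ such that $x^*+p^*$ attains its infimum on $C$.*

*Proof* For $W=\{w^*\in B^*\mid w^*\ge0\}$ we have $\sup_{w^*\in W}\langle w^*,u\rangle=\|u^+\|$. Combine Example 3.1, Corollary 4.1 and Theorem 4.2. □

## 5 Conclusions

For maps with bounded orbits, the boundedness of the dynamics in Long's theorem can be replaced by strong admissibility. For closed convex dynamics containing the origin, this condition is also necessary, and there are exact analogues for bounded convex data and for weakly compact data. The two admissibility conditions also govern Ekeland's principle for functions with bounded sublevel sets, and the weak one governs the Bishop–Phelps theorem with prescribed perturbations. For unbounded dynamics that are not closed, not convex or do not contain the origin, we have proved sufficient conditions only.

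## References

1. Albiac, F., Kalton, N.J.: Topics in Banach Space Theory. Springer, New York (2006)
2. Aliprantis, C.D., Burkinshaw, O.: Positive Operators. Springer, Dordrecht (2006)
3. Bao, T.Q., Théra, M.A.: On extended versions of Dancs–Hegedüs–Medvegyev's fixed point theorem. Optimization **66**, 875–887 (2017)
4. Bessaga, C., Pełczyński, A.: On bases and unconditional convergence of series in Banach spaces. Studia Math. **17**, 151–164 (1958)
5. Bishop, E., Phelps, R.R.: The support functionals of a convex set. Proc. Sympos. Pure Math. **7**, 27–35 (1963)
6. Borwein, J.M.: On the existence of Pareto efficient points. Math. Oper. Res. **8**, 64–73 (1983)
7. Cobzaş, S.: Fixed points and completeness in metric and in generalized metric spaces. arXiv:1508.05173
8. Dancs, S., Hegedüs, M., Medvegyev, P.: A general ordering and fixed-point principle in complete metric space. Acta Sci. Math. (Szeged) **46**, 381–388 (1983)
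9. Diestel, J.: Sequences and Series in Banach Spaces. Springer, New York (1984)
10. Domínguez Benavides, T., Japón Pineda, M.A., Prus, S.: Weak compactness and fixed point property for affine mappings. J. Funct. Anal. **209**, 1–15 (2004)
11. Durea, M., Panţiruc, M., Strugariu, R.: A new type of directional regularity for mappings and applications to optimization. SIAM J. Optim. **27**, 1204–1229 (2017)
12. Durea, M., Tron, N.H., Théra, M.: Nonlinear and orbital directional regularities for set-valued mappings and applications to fixed points. arXiv:2608.06858 (2026)
13. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
14. González, M., Martínez-Abejón, A.: Tauberian Operators. Birkhäuser, Basel (2010)
15. Ivanov, M., Kamburova, D., Zlateva, N.: On Long Orbit Empty Value (LOEV) principle. arXiv:2407.07189 (2024)
16. Jachymski, J.: A stationary point theorem characterizing metric completeness. Appl. Math. Lett. **24**, 169–171 (2011)
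17. Kalton, N., Wilansky, A.: Tauberian operators on Banach spaces. Proc. Amer. Math. Soc. **57**, 251–255 (1976)
18. Kamburova, D.: Fixed point theorems for set-valued maps with contractive orbits. arXiv:2601.17380 (2026)
19. Khanh, P.Q., Quy, D.N.: On generalized Ekeland's variational principle and equivalent formulations for set-valued mappings. J. Global Optim. **49**, 381–396 (2011)
20. Krasnosel'skii, M.A.: Positive Solutions of Operator Equations. Noordhoff, Groningen (1964)
21. Long, V.S.T.: An invariant-point theorem in Banach space with applications to nonconvex optimization. J. Optim. Theory Appl. **194**, 440–464 (2022)
22. McArthur, C.W.: Convergence of monotone nets in ordered topological vector spaces. Studia Math. **34**, 1–16 (1970)
23. Nam, N.M., Villalobos, M.C., An, N.T.: Minimal time functions and the smallest intersecting ball problem with unbounded dynamics. J. Optim. Theory Appl. **154**, 768–791 (2012)
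24. Nam, N.M., Zălinescu, C.: Variational analysis of directional minimal time functions and applications to location problems. Set-Valued Var. Anal. **21**, 405–430 (2013)
25. Qiu, J.H.: A pre-order principle and set-valued Ekeland variational principle. J. Math. Anal. Appl. **419**, 904–937 (2014)
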